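# A Bisection Bound for Approximate Newton Methods on Equations with Nonsingular Difference Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous map F on a box in Rⁿ all of whose finite-difference Jacobians are nonsingular, where each column may have its own base point and step. We find the zero of the multilinear interpolant of F on a grid with N intervals per axis by solving at most n⌈log₂N⌉+1 models on small subgrids. The method uses only function values, and the bound involves no condition number or smoothness constant. For Lipschitz separable maps, the hypothesis is equivalent to injectivity, O(n² log N) evaluations suffice, and each model is a P-matrix linear complementarity problem. The number of refinements is then asymptotically optimal among deterministic methods that evaluate one new point per axis at a time. If F is a sum of terms in a bounded number of variables each, the number of evaluations is polynomial in n and log N. In general, it is O((4n)ⁿ n log N), which is the optimal deterministic order in every fixed dimension.

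**Key Words.** Nonsmooth equations, difference approximations, global convergence, bisection, separable maps, P-matrices, evaluation complexity.

## 1. Introduction

We are concerned with the system

$$F(x)=0, \tag{1}$$

where F is continuous on a box X ⊂ Rⁿ and only its values are available.

The generalized Newton method of Qi and Sun (Ref. 1) needs an element of the Clarke Jacobian and a good starting point. Xu and Chang (Ref. 2) replaced this element by a difference matrix. They noted that such a matrix approximates the columnwise set [∂₁F, …, ∂ₙF], which may be larger than ∂F, and they therefore restricted the method to special structures, such as nondifferentiability in nonrelated variables. Potra, Qi, and Sun (Ref. 3) gave secant methods for scalar and composite equations. These results are local. Reference 2 also raises the problem of a remote starting point and sketches a norm-reducing technique, without a rate.

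For n = 1, bisection gains one bit per evaluation, however badly F is conditioned. For n ≥ 2, no such guarantee holds for general Lipschitz maps (Ref. 4). Simplicial methods (Ref. 5) converge globally and can exploit separability (Ref. 6), but their paths on a fine grid may be long. Piecewise linear secant models are used in Ref. 7. For separable convex minimization under linear constraints, Hochbaum and Shanthikumar (Ref. 8) obtained a logarithmic number of piecewise linear subproblems, whose size depends on the subdeterminants of the constraint matrix.

Bounds that are polynomial in n and in the number of digits are known for contractions in the maximum norm (Ref. 9) and in every ℓ_p-norm (Ref. 10). Polynomial-time algorithms for the ℓ₁-norm and for fixed p have appeared recently (Refs. 11–12). All of these methods rely on a given norm in which the map contracts.

We show that the columnwise set of Ref. 2 leads to an n-dimensional form of bisection. The only hypothesis is that the difference Jacobians are nonsingular, and the method needs no further information about them. If the zero of a coarse model is not yet exact, then its cell contains the true solution in at least one unresolved coordinate. We do not know which coordinate this is, so we bisect all of them and discard nothing. Zeros of averages of a map over a box are also used in Refs. 11–12, for contractions. Our second algorithm uses the weight-doubling device of Clarkson (Ref. 13).

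For an injective Lipschitz separable map, the result says that the nonlinear equation is no harder than logarithmically many P-matrix linear complementarity problems (P-LCPs) per variable. Neither symmetry, monotonicity, nor contractivity is required.

The results have limits. For maps without separable structure, our evaluation bound is exponential in n, so it does not contain the bounds of Refs. 9–12. We do not claim that the models can be solved in polynomial time, since they include the P-LCP. For nonseparable F, our hypothesis is stronger than nonsingularity of the ε-generalized Jacobian of Ref. 2, and we do not settle the problem under that weaker condition.

In Section 2, we introduce the models and prove the main lemma. In Section 3, we give two algorithms and bound their cost. In Section 4, we treat separable equations and prove the lower bound. Examples are given in Section 5.

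## 2. Difference Jacobians and Grid Models

### 2.1. Notation

We write ‖·‖ for the 2-norm, e_j for the jth unit vector, and t₊ = max{t, 0}. For sets A_j ⊂ Rⁿ, [A₁, …, Aₙ] is the set of matrices whose jth column lies in A_j for each j. Let

$$X=\prod_{j=1}^n[a_j,b_j],\qquad a_j<b_j,$$

and let Π be the projection onto X. The map F: X → Rⁿ is continuous, with modulus of continuity ω.

We call F *r-separable* if it is a sum of maps into Rⁿ, each depending on at most r variables. Every F is n-separable. For r = 1, we say *separable* and write F(x) = Σ_j f_j(x_j).

### 2.2. Basics

**Definition 2.1.** Let

$$Q_j=\{[F(x+se_j)-F(x)]/s:\ s>0,\ x\in X,\ x+se_j\in X\}.$$

The members of [Q₁, …, Qₙ] are the *difference Jacobians* of F. If all of them are nonsingular, F is *difference regular*. We put

$$\mathcal C=[\operatorname{conv}Q_1,\dots,\operatorname{conv}Q_n].$$

**Lemma 2.1.** If F is difference regular, then every matrix in 𝒞 is nonsingular.

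**Proof.** The admissible pairs (x, s) form a convex set, so each Q_j is connected. Hence, the determinant has one strict sign on [Q₁, …, Qₙ]. Since it is linear in each column, it has the same sign on 𝒞. □

**Proposition 2.1.** Let F be Lipschitz continuous.

(a) Let P_j be the closed convex hull of the jth columns of the Jacobians of F in the interior of X. If every matrix in [P₁, …, Pₙ] is nonsingular, then F is difference regular.

(b) If F is separable, then it is difference regular if and only if it is injective.

**Proof.** (a) By the theorems of Rademacher and Fubini, on almost every line parallel to e_j the difference quotients are averages of jth columns of Jacobians. Continuity gives Q_j ⊂ P_j.

(b) Changing one coordinate at a time, we obtain F(y) − F(x) = J(y − x) with a difference Jacobian J. Thus, regularity implies injectivity.

Conversely, let F be injective. Let J have the columns [f_j(u_j) − f_j(l_j)]/(u_j − l_j), and let B = ∏[l_j, u_j]. By multilinearity and the Fubini theorem,

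$$\operatorname{vol}(B)\det J=\int_B\det\nabla F(x)\,dx. \tag{2}$$

The local degree of a continuous injection on a connected open set is identically 1 or identically −1. It equals the sign of det ∇F(x) wherever this Jacobian exists and is nonsingular. Thus, the integrand in (2) does not change sign. By the area formula (Ref. 14), the integral has absolute value vol F(B), which is positive by invariance of domain. □

In particular, a regular interval matrix containing all Jacobians is sufficient. Such an enclosure need not be known.

### 2.3. Grid Models

A *grid* Γ is a product of finite sets Γ_j ⊂ [a_j, b_j], each containing a_j and b_j. The members of Γ_j are called nodes. Let V be the forward-difference matrix at a, with columns

$$Ve_j=[F(a+(b_j-a_j)e_j)-F(a)]/(b_j-a_j).$$

Given x ∈ Rⁿ, let ξ(x) be a random point of Γ with independent coordinates, defined as follows. If (Πx)_j is a node, then ξ_j equals it. Otherwise, ξ_j takes the two neighboring nodes as values and has mean (Πx)_j. The *model* on Γ is

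$$F_\Gamma(x)=\mathbb E\,F(\xi(x))+V(x-\Pi x). \tag{3}$$

This is the multilinear interpolant of F, continued outside X with the slopes V. The expectation is only a notation for a finite sum; our algorithms are deterministic.

Let C_j(Γ) be the convex hull of the difference quotients between points of Γ that differ only in coordinate j. Put

$$\mathcal C(\Gamma)=[C_1(\Gamma),\dots,C_n(\Gamma)]\subset\mathcal C .$$

Note that V ∈ 𝒞(Γ).

**Lemma 2.2.**

(a) For all x, y ∈ Rⁿ, there is J ∈ 𝒞(Γ) with F_Γ(y) − F_Γ(x) = J(y − x).

(b) If V is nonsingular, then F_Γ has a zero. If F is difference regular, this zero is unique.

(c) If the cells of Γ have diameter at most δ, then ‖F_Γ(x) − F(Πx) − V(x − Πx)‖ ≤ ω(δ) for all x.

**Proof.** On a line parallel to e_j, the model is continuous and piecewise affine. Its slope is Ve_j outside [a_j, b_j], and it is an average of grid difference quotients between adjacent nodes. Hence, every difference quotient along the line belongs to C_j(Γ). Changing one coordinate at a time proves (a).

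The continuous map

$$x\mapsto x-V^{-1}F_\Gamma(x)=\Pi x-V^{-1}\mathbb E F(\xi(x))$$

has bounded range, so the Brouwer theorem gives a zero of F_Γ. Uniqueness follows from (a) and Lemma 2.1. Statement (c) holds because ‖ξ(x) − Πx‖ ≤ δ. □

For difference regular F, Lemma 2.2(a) shows that the zero of a model has the form

$$x=a-J^{-1}F(a),\qquad J\in\mathcal C .$$

It is therefore an approximate Newton point, with an averaged difference matrix.

**Definition 2.2.** Let Γ ⊂ Γ′ be grids, and let x ∈ Rⁿ. The index j is *unresolved* at x, relative to Γ′, if x_j lies in an open interval I_j between adjacent nodes of Γ_j and I_j contains a node of Γ′_j. We denote the set of unresolved indices by W.

The following lemma is the basis of the paper. It does not assume regularity.

**Lemma 2.3.** Let Γ ⊂ Γ′, and let F_Γ(x) = 0 and F_{Γ′}(z) = 0.

(a) If W is empty, then F_{Γ′}(x) = 0.

(b) If W is not empty, then either z_j ∈ I_j for some j ∈ W, or a singular matrix in 𝒞(Γ′) can be computed from x, z, and the values of F on Γ′.

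**Proof.** Let ξ(x) refer to Γ, and define the random vector η by

$$\eta_j=\xi_j(x),\quad j\in W;\qquad \eta_j=x_j,\quad j\notin W .$$

Then, 𝔼η = x and η − Πη = x − Πx. For j ∈ W, η_j is a node of Γ′_j. For j ∉ W, the grids Γ and Γ′ round x_j with the same probabilities. Therefore,

$$0=F_\Gamma(x)=\mathbb E\,F_{\Gamma'}(\eta). \tag{4}$$

If W is empty, then η = x, which proves (a).

Now, let W be nonempty, and suppose that z_j ∉ I_j for every j ∈ W. By Lemma 2.2(a), each value of η determines vectors v_j(η) ∈ C_j(Γ′) such that

$$F_{\Gamma'}(\eta)=F_{\Gamma'}(\eta)-F_{\Gamma'}(z)=\sum_{j=1}^n(\eta_j-z_j)\,v_j(\eta). \tag{5}$$

If x_j ≠ z_j, put

$$\lambda_j=(\eta_j-z_j)/(x_j-z_j).$$

This variable has mean one, and it is nonnegative. Indeed, it equals one for j ∉ W, while for j ∈ W the closure of I_j lies on one side of z_j. Hence,

$$\bar v_j=\mathbb E[\lambda_jv_j(\eta)]\in C_j(\Gamma').$$

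If x_j = z_j, then j ∉ W, so the jth term of (5) vanishes; in this case, put v̄_j = Ve_j. Taking expectations in (5) and using (4), we get

$$[\bar v_1,\dots,\bar v_n](x-z)=0 .$$

Since x_j ∈ I_j and z_j ∉ I_j for j ∈ W, we have x ≠ z. Thus, this matrix is singular. □

## 3. Globally Convergent Methods

Fix a target grid Λ with N_j intervals on axis j, and put

$$K=\sum_{j=1}^n\lceil\log_2N_j\rceil .$$

Our aim is to find a zero of F_Λ while evaluating F at few points of Λ. In this section, each model is solved exactly. Once the values on its grid are known, this requires no further evaluation of F.

### 3.1. Nested Grids

**Algorithm 3.1.**

Step 0. Put Γ⁰_j = {a_j, b_j} for all j, and k = 0.

Step 1. Compute a zero xᵏ of the model on Γᵏ.

Step 2. Find the set Wᵏ of indices unresolved at xᵏ relative to Λ, and the corresponding intervals Iᵏ_j. If Wᵏ is empty, stop.

Step 3. For each j ∈ Wᵏ, add to Γᵏ_j a median of the nodes of Λ_j in Iᵏ_j. Call the new grid Γᵏ⁺¹, increase k by one, and return to Step 1.

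For separable F, the first iterate is the classical difference Newton point a − V⁻¹F(a).

**Theorem 3.1.** Let F be continuous, and let V be nonsingular.

(a) If F is difference regular, then Algorithm 3.1 stops with k ≤ K, and xᵏ is the unique zero of F_Λ.

(b) Without assuming regularity, either the algorithm stops with k ≤ K at a zero of F_Λ, or a singular matrix in 𝒞 can be computed from x⁰, …, x^{K+1} and the values of F on Γ^{K+1}.

**Proof.** The iterates exist by Lemma 2.2(b). If the algorithm stops, then xᵏ is a zero of F_Λ by Lemma 2.3(a). Suppose that it does not stop for k = 0, …, K, and put

$$\Gamma'=\Gamma^{K+1},\qquad z=x^{K+1}.$$

For k ≤ K, the unresolved set at xᵏ relative to Γ′ is exactly Wᵏ. Indeed, Γ′ ⊂ Λ, and Step 3 places a node in Iᵏ_j for each j ∈ Wᵏ.

Let pᵏ_j be the number of nodes of Λ_j in the open interval between adjacent nodes of Γᵏ_j that contains z_j. Put pᵏ_j = 0 if there is no such interval. These numbers do not increase with k, and p⁰_j ≤ N_j − 1. If j ∈ Wᵏ and z_j ∈ Iᵏ_j, then

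$$p_j^k\ge1,\qquad p_j^{k+1}\le\lfloor p_j^k/2\rfloor .$$

For a given j, this can happen at most ⌈log₂N_j⌉ times. Hence, the first alternative of Lemma 2.3(b) holds for at most K values of k. For one of the K + 1 values k = 0, …, K, the second alternative must hold. This proves (b). Statement (a) follows from (b), Lemma 2.1, and Lemma 2.2(b). □

**Corollary 3.1.** Let Λ be uniform, with 2ᵖ intervals per axis, and let F be difference regular. After solving at most np + 1 models, Algorithm 3.1 returns a point x with

$$\|F(\Pi x)+V(x-\Pi x)\|\le\omega(2^{-p}\|b-a\|). \tag{6}$$

Suppose also that F has Lipschitz constant L, that (1) has a solution x* ∈ X, and that ‖Jh‖ ≥ μ‖h‖ for all J ∈ 𝒞 and all h, with μ > 0. Then,

$$\|\Pi x-x^*\|\le (L/\mu)\,\|b-a\|\,2^{-p}. \tag{7}$$

**Proof.** Inequality (6) follows from Theorem 3.1 and Lemma 2.2(c). The latter also gives ‖F_Λ(x*)‖ ≤ L‖b − a‖2⁻ᵖ. By Lemma 2.2(a), ‖F_Λ(x*)‖ ≥ μ‖x − x*‖. Since Π is nonexpansive, (7) follows. □

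Thus, each additional bit costs at most n models. The condition number L/μ affects only the constant in (7), and the algorithm does not use it.

### 3.2. Grids of Bounded Size

The grids of Algorithm 3.1 grow with K. We now keep at most 4n nodes on each axis. Call the half-open intervals between adjacent nodes of Λ_j the *atoms* of axis j.

**Algorithm 3.2.**

Step 0. Give every atom the weight one.

Step 1. Let T_j be the total weight on axis j. For i = 1, …, 2n − 1, mark the first atom at which the cumulative weight, counted from the left, reaches iT_j/(2n). Let Γ_j consist of a_j, b_j, and the endpoints of the marked atoms.

Step 2. Compute the zero x of F_Γ. Find W and the intervals I_j relative to Λ. If W is empty, stop.

Step 3. For each j ∈ W, double the weights of the atoms meeting I_j. Return to Step 1.

**Theorem 3.2.** If F is difference regular, then Algorithm 3.2 finds the zero of F_Λ after solving at most 4K + 1 models, each with at most 4n nodes per axis.

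**Proof.** The bound on the nodes is immediate from Step 1. For j ∈ W, the interval I_j meets at least two atoms, so none of these is marked. The cumulative weight therefore reaches none of the levels iT_j/(2n), 1 ≤ i ≤ 2n − 1, for the first time within them. Their total weight is at most T_j/(2n). Thus, Step 3 multiplies ∏T_j by at most

$$(1+1/(2n))^n\le e^{1/2}.$$

Let z be the zero of F_Λ. On each axis, select the atom containing z_j, or an arbitrary atom if there is none. By Lemmas 2.1 and 2.3(b), Step 3 at least doubles the product of the weights of the selected atoms. This product never exceeds ∏T_j, which is initially at most 2ᴷ. After k executions of Step 3, we therefore have

$$2^k\le2^Ke^{k/2}.$$

Since 1 − 1/(2 ln 2) > 1/4, this gives k ≤ 4K. Lemma 2.3(a) completes the proof. □

### 3.3. Number of Evaluations

**Lemma 3.1.** Let F be r-separable, and let Γ have at most m + 1 nodes per axis. Then, F_Γ is determined by the values of F at no more than

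$$E_r(m)=\sum_{i=0}^r\binom ni m^i$$

points. These points do not depend on the terms of F or on the variables that they involve.

**Proof.** For S ⊂ {1, …, n}, let x[S] agree with x on S and with a elsewhere. Put

$$\Delta_SF(x)=\sum_{S'\subset S}(-1)^{|S|-|S'|}F(x[S']).$$

Inclusion–exclusion gives F(x) = Σ_S Δ_SF(x). If |S| > r, each term of F is independent of some variable in S, so Δ_SF = 0. Hence, it suffices to evaluate F at the points of Γ that differ from a in at most r coordinates. □

**Theorem 3.3.** Let F be difference regular and r-separable, with r known.

(a) Algorithm 3.1 needs at most E_r(K + 1) evaluations. For r = 1, this is 1 + n(K + 1).

(b) Algorithm 3.2 needs at most

$$(4K+1)\min\{(4n^2)^r,\ (4n)^n\}$$

evaluations.

**Proof.** The grids of Algorithm 3.1 are nested and have at most K + 2 nodes per axis, so (a) follows from Lemma 3.1. For (b), use Theorem 3.2 with m = 4n − 1, together with E_r(m) ≤ (1 + nm)ʳ and E_r(m) ≤ (m + 1)ⁿ. □

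For N_j = N ≥ 2, we have K = n⌈log₂N⌉. The number of evaluations is therefore polynomial in n and log N for fixed r. For fixed n, it is O(log N) for every difference regular map.

## 4. Separable Equations

### 4.1. Reduction to Linear Complementarity

A P-matrix is a square matrix whose principal minors are all positive. The associated LCP asks for u ≥ 0 with w = Mu + q ≥ 0 and uᵀw = 0; it has exactly one solution (Ref. 15). Reductions from problems with several pieces per variable to the P-LCP are studied in Ref. 16. We give the direct argument needed here.

**Theorem 4.1.** Let F be separable, Lipschitz continuous, and injective on X. Then, the zero of F_Λ can be computed with at most 1 + n(K + 1) evaluations of F, at most K + 1 P-LCPs of order at most n(K + 2), and a number of further arithmetic operations and comparisons that is polynomial in n and K.

**Proof.** By Proposition 2.1(b), F is difference regular. In view of Theorems 3.1 and 3.3, it suffices to express one model as a P-LCP. We take the nodes of Λ to be accessible by their indices.

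Let t_{j,1} < … < t_{j,m_j} be the nodes of Γ_j. Let v_{j,0}, …, v_{j,m_j} be the successive slopes of F_Γ in coordinate j, so that v_{j,0} = v_{j,m_j} = Ve_j. With u_{j,l} = (x_j − t_{j,l})₊, we have

$$F_\Gamma(x)=F(a)+V(x-a)+\sum_{j}\sum_{l=1}^{m_j}(v_{j,l}-v_{j,l-1})u_{j,l}.$$

Write the double sum as Eu. The variables u are determined recursively by

$$u_{j,1}=(x_j-t_{j,1})_+,\qquad u_{j,l}=\big(u_{j,l-1}-(t_{j,l}-t_{j,l-1})\big)_+ .$$

In matrix form, u = (Bx + Su − d)₊, where S is strictly lower triangular. Substituting x = a − V⁻¹(F(a) + Eu), we find that F_Γ(x) = 0 is equivalent to

$$u=(Gu-q)_+,\qquad G=S-BV^{-1}E,\qquad q=d-Ba+BV^{-1}F(a).$$

This is the LCP with the data M = I − G and q. Its order is Σm_j ≤ n(K + 2).

We claim that I − DG is nonsingular for every diagonal D with entries d_{j,l} ∈ [0, 1]. Let u = DGu, and put h = −V⁻¹Eu. Then, u = D(Bh + Su), so

$$u_{j,l}=\theta_{j,l}h_j,\qquad \theta_{j,l}=d_{j,1}\cdots d_{j,l}.$$

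Put θ_{j,0} = 1 and θ_{j,m_j+1} = 0. Summation by parts gives

$$0=Vh+Eu=\sum_jh_j\sum_{l=0}^{m_j}(\theta_{j,l}-\theta_{j,l+1})v_{j,l}.$$

Each inner sum is a convex combination of members of C_j(Γ). By Lemma 2.1, h = 0, and hence u = 0. This proves the claim.

Since det(I − DG) = 1 at D = 0, the determinant is positive for all such D. The choices with entries in {0, 1} give the principal minors of M. Thus, M is a P-matrix. □

**Remark 4.1.** Suppose that the nodes, and the values of F at them, are rational and computable in polynomial time. Then, Theorem 4.1 is a polynomial-time reduction to the P-LCP, even if Λ has exponentially many nodes per axis. Conversely, a P-LCP is the injective separable equation

$$Mx_+-(-x)_++q=0,$$

and the Cramer rule gives a box containing its solution. Hence, the two problems are polynomially equivalent.

### 4.2. Lower Bound

Let X = [0, N]ⁿ, and let Λ be the integer grid. Let 𝓕_N consist of the injective separable maps that have a zero in X and whose terms f_j are affine between consecutive integers. For these maps, the zero of F_Λ is the exact solution of (1).

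A *sweep* at x ∈ X returns all the vectors f₁(x₁), …, fₙ(xₙ). It contains at least as much information as an evaluation of F. Algorithm 3.1 solves every problem in 𝓕_N with at most n⌈log₂N⌉ + 2 sweeps.

**Theorem 4.2.** Suppose that

$$s=\left\lfloor\log_2\frac{N+1}{n\log_2N+1}\right\rfloor-2\ge1 .$$

For every deterministic method using at most ns sweeps, there is F ∈ 𝓕_N on which its error is at least 1/2.

**Proof.** We use maps with components

$$F_j(x)=g_j(x_j)-p_{j-1}(x_{j-1}),$$

where each g_j is strictly increasing and p₀ is constant. Such maps are separable and injective. We fix the values of g_j and p_j at the integers as the method proceeds.

A sweep touches the nodes ⌊x_j⌋ and ⌈x_j⌉ of axis j. Divide the sweeps into n phases of length s. The nodes 0 and N, and all nodes of axis j touched before phase j, receive the default values g_j(i) = i and p_j(i) = 0.

At the start of phase j, the number T of previous sweeps is at most n log₂N. At least N − 1 − 2T interior nodes of axis j are untouched, and they form at most T + 1 runs of consecutive integers. The longest run has ρ nodes, where

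$$\rho+2\ge(N+1)/(T+1)\ge2^{s+2}.$$

Give the default values to all nodes of axis j outside this run. Choose a number τ_j strictly between the two nodes that bound the run.

If j = 1, put p₀ = τ₁. If j > 1, choose a node z_{j−1} in the run left over from the preceding phase, and put

$$g_{j-1}(z_{j-1})=\tau_{j-1},\qquad p_{j-1}(z_{j-1})=\tau_j .$$

At the other nodes of that leftover run, put p_{j−1} = 0 and choose values that keep g_{j−1} strictly increasing.

During phase j, we maintain the following property: the unfixed nodes of axis j form a run, and g_j is strictly increasing on the fixed nodes, below τ_j to the left of the run and above τ_j to its right. When a sweep touches the run, retain the longer untouched part. Fix the other nodes so as to preserve the property, with p_j = 0 at each of them. This replaces ρ by at least (ρ − 2)/2. After s sweeps, at least two nodes remain.

After phase n, we may choose either of two remaining nodes as zₙ, put gₙ(zₙ) = τₙ, and complete gₙ increasingly. Both choices give a map in 𝓕_N that agrees with all the answers and vanishes at (z₁, …, zₙ). The two solutions are at distance at least one, so the output has error at least 1/2 for one of them. □

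Since

$$ns=n\log_2N-O(n\log(n\log N)),$$

the number of sweeps of Algorithm 3.1 is asymptotically optimal as N → ∞, including its leading constant. Theorem 4.2 also shows that the order log N in Theorem 3.3(b) cannot be improved by a deterministic method in any fixed dimension.

## 5. Examples

**Example 5.1.** Let f be continuous on a box Y with projection Π_Y, and suppose that all its difference Jacobians are P-matrices. The complementarity problem on Y is equivalent to the equation

$$F(x)=f(\Pi_Yx)+x-\Pi_Yx=0 .$$

We consider F on a box containing y − f(y) for all y ∈ Y, and hence containing the zero.

Each difference quotient of F in coordinate j is a convex combination of e_j and a difference quotient of f. The determinant of a difference Jacobian of F is therefore a convex combination of principal minors of difference Jacobians of f, the empty minor being one. Thus, F is difference regular. It is r-separable whenever f is, so Theorem 3.3 applies. For instance, r = 5 if each component of f comes from a five-point stencil.

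**Example 5.2.** Consider

$$Ax+\sum_{i=1}^mf_i(c_i^Tx)=0,$$

where A and the vectors c_i are known, and the continuous curves f_i: R → Rⁿ can be evaluated separately. Circuit equations with nonlinear two-terminal elements have this form. With t_i = c_iᵀx, we obtain the separable system

$$Ax+\sum_if_i(t_i)=0,\qquad t_i-c_i^Tx=0,\quad i=1,\dots,m,$$

which we consider on a box containing the solution.

Its difference Jacobians have the determinants det(A + Σ q_i c_iᵀ), where q_i is a difference quotient of f_i. If these are all nonzero, the system is difference regular. This is the only property of the map, besides separability, that the proof of Theorem 4.1 uses. The variables x enter linearly and need no refinement. Hence, m⌈log₂N⌉ + 1 P-LCPs give the exact solution of the system in which each f_i is replaced by its interpolant on N intervals.
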